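# Where to Branch on Price in Discount Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a discount auction, each of $N$ suppliers quotes prices for some of $M$ items and a discount that is non-decreasing in the number of items won. Branch-on-price determines the winners by splitting the price range of an item at the price it has in the linear relaxation. We ask whether this search is polynomial for fixed $N$, as the problem itself is. When no two suppliers tie on an effective price, the answer depends on where the range is split. Splitting at the relaxation price admits polynomial trees for two suppliers. For three suppliers it can need $2^{M/3-1}$ leaves, however the items are chosen. A new rule, which isolates the prices that undercut the suppliers already identified, needs at most $(NM^2+1)^N$ leaves. This rule does not always cut off the current fractional solution. Polynomial trees that always do so exist when the number of discount rates is also fixed. Without that restriction, five suppliers can force such trees to have $2^{\Omega(\sqrt M)}$ leaves. Finally, when $N$ is unbounded, branch-on-price and branching on fractional variables can each be exponentially better than the other.

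*Key words:* Discount auctions, integer programming, branch-on-price, special ordered sets, tree size.

## 1. Introduction

A company that procures many different items often deals with only a few suppliers. The discount auction of Kameshwaran, Benyoucef and Xie [10] lets each supplier quote individual prices, together with a discount that depends on the number of items ordered. The winner determination problem (WDP) is NP-hard, but it becomes a transportation problem once the number of items won by each supplier is known [11]. Hence it is solvable in polynomial time for any fixed number of suppliers.

The branch-and-cut algorithms of [11] use a technique called *branch-on-price* (BoP), a form of special ordered set branching [3]. It selects a fractionally supplied item and takes its average price in the linear programming (LP) relaxation as a threshold. One subproblem keeps the prices below the threshold and the other keeps the rest. In the experiments of [11], BoP usually outperformed *variable dichotomy*, which fixes a fractional variable to 0 or 1. To our knowledge, the size of its trees has not been analyzed.

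Tree sizes have been studied for other forms of branching. Exponential lower bounds for variable dichotomy go back to Jeroslow [9], and bounds for general disjunctions appear in [5,7]. Branching schemes are compared in [2,4] for integer programs and in [8] for constraint satisfaction. The closest work is that of Dey, Dubey, Molinaro and Shah [6]. On an extended formulation of the cross-polytope, they show that branching only on fractional variables can cost an exponential factor. These results do not determine the behavior of BoP, whose disjunctions are dictated by the objective coefficients.

In this paper, we ask whether branching on prices is polynomial for a fixed number of suppliers. Table 1 gives the answer. The positive results rest on an economic fact: since discounts are non-decreasing, a fractional solution can beat the optimum only by undercutting, on some item, all the suppliers whose discount it has already determined. The negative results hold for every item selection rule, node order and primal heuristic.

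*Table 1. Worst-case size of the smallest tree for fixed $N$, when no two suppliers tie on an effective price*

| Threshold | Fixed number of discount rates | Arbitrary discounts |
|---|---|---|
| At the LP price | Polynomial for $N=2$; $2^{\Omega(M)}$ for $N=3$ with two rates | Polynomial for $N=2$; $2^{\Omega(M)}$ for $N=3$ |
| Anywhere that cuts off the LP solution | Polynomial for every $N$ | $2^{\Omega(\sqrt M)}$ for $N=5$ |
| Anywhere | Polynomial for every $N$ | Polynomial for every $N$ |

Section 2 recalls the formulation. Section 3 defines the trees and proves two lemmas. Sections 4 and 5 establish the upper and lower bounds of Table 1. Section 6 compares BoP with variable dichotomy when there are many suppliers, and Section 7 concludes.

## 2. Discount auctions and the linear relaxation

Supplier $j$ quotes a cost $Q_j^m>0$ for each item $m$ that it sells, and discounts $0\le\theta_j^1\le\dots\le\theta_j^M<1$. Every item is sold by some supplier. If $j$ wins $i$ items, it supplies $m$ at the effective price
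$$p_j^{im}=(1-\theta_j^i)Q_j^m .$$
We call $(j,i,m)$ an *offer* if $j$ sells $m$ and sells at least $i$ items. The *prices* of an item are the effective prices of its offers. In constructions we may replace $1-\theta_j^i$ by any positive non-increasing factor, since the costs can be rescaled.

The formulation of [11] has a binary variable $w_j^{im}$ for each offer, and a binary variable $v_j^i$ indicating that $j$ wins exactly $i$ items. Its linear relaxation is

$$\min\ \sum_{j,i,m}p_j^{im}w_j^{im}\quad\text{subject to}$$
$$\sum_i v_j^i\le1\quad\forall j \tag{1}$$
$$\sum_m w_j^{im}=i\,v_j^i\quad\forall j,i \tag{2}$$
$$\sum_{j,i}w_j^{im}=1\quad\forall m \tag{3}$$
$$0\le w_j^{im}\le v_j^i\quad\forall j,i,m. \tag{4}$$

The upper bounds in (4) are the cuts of [11], and we always include all of them. We write OPT for the cost of an optimal allocation.

A *tier* of a supplier is a maximal interval of quantities with the same discount. An auction is *tie-free* if no two suppliers have the same effective price for the same item. In a tie-free auction, a price of an item identifies a supplier and one of its tiers. Some such assumption is needed, because a threshold cannot separate equal prices. Let $K\le NM$ be the largest number of distinct prices of an item.

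## 3. Branching techniques

### 3.1. Trees

A candidate problem (CP) is obtained by fixing variables. It is *open* if its relaxation has a solution of cost less than OPT, and *closed* otherwise. A *tree* is finite, starts from the whole problem, and branches exactly at its open CPs. Its *size* is its number of leaves. No incumbent can prune an open CP, so every completed run of a branch-and-bound algorithm with this relaxation contains such a tree.

A *price branching* selects an item $m$ and a threshold $\tau$. The *low child* keeps the offers for $m$ with price less than $\tau$, and the *high child* keeps those with price at least $\tau$. The other offers for $m$ are fixed to zero.

An LP solution *uses* an offer if its variable is positive. An item is *split* if the solution uses two different prices for it. With respect to the optimal LP solution returned at each CP, we distinguish three kinds of tree.

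- A *price tree* may use any items and thresholds.
- A *cutting price tree* always selects a split item. Its threshold is greater than the lowest used price and at most the highest, so neither child contains the LP solution. This is a restricted proof in the sense of [2].
- A *BoP tree* is a cutting price tree whose threshold is always the LP price $\beta^m=\sum_{j,i}p_j^{im}w_j^{im}$.

The rules BoP1–BoP3 of [11] select items shared by several suppliers, so on tie-free auctions they produce BoP trees. A *dichotomy tree* always branches on a fractional variable $v_j^i$ or $w_j^{im}$. All our bounds hold whichever optimal LP solutions are returned.

### 3.2. Undercutting

Supplier $j$ is *settled in tier $I$* by an LP solution if $\sum_{i\in I}v_j^i=1$. In a tie-free auction, (1), (3) and (4) show that **an item that is not split is supplied by a settled supplier**.

For a set $D$ of settled suppliers, let $\mu_D^m$ be the lowest price of $m$ in the tiers in which they are settled. Put $\mu_D^m=\infty$ if none of them sells $m$.

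**Lemma 1** *Let $D$ be a set of suppliers settled by a feasible LP solution. If every used offer $(j,i,m)$ with $j\notin D$ has price at least $\mu_D^m$, then the solution costs at least* OPT.

PROOF. Let $k_j$ be the least quantity in the tier of $j\in D$. By (1) and (2), $j$ supplies a total amount of at least $k_j$, all at the prices of that tier. Move each purchase made outside $D$ to a member of $D$ that attains $\mu_D^m$. The cost does not increase.

The result is a fractional assignment of the items to $D$, at fixed prices, in which each $j$ receives at least $k_j$. These are transportation constraints, so some integral assignment satisfies them at no greater cost. Since discounts are non-decreasing, its true cost is no larger than its cost at the fixed prices. ∎

In particular, an optimal LP solution of an open CP has a fractional $v_j^i$. If the auction is tie-free, it also has a split item.

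### 3.3. Counting leaves

Part (b) of the next lemma is the Prover–Delayer argument of Pudlák and Impagliazzo [12].

**Lemma 2** *(a) Designate one child at each branching of a tree. If every root-to-leaf path has at most $d$ branchings and enters at most $k$ designated children, then the size is at most $(d+1)^k$.*

*(b) Fix a kind of tree, and suppose that "having rank $r$" is a property of CPs for $r=0,\dots,n$. Suppose that the root has rank $0$ and that every CP of rank $r<n$ is open. Suppose also that every permitted branching at such a CP gives either a child of rank $r$ or two children of rank $r+1$. Then every tree of this kind has size at least $2^n$.*

PROOF. (a) A leaf is determined by the set of positions at which its path enters a designated child. (b) By induction from the leaves, the subtree at a CP of rank $r$ has at least $2^{n-r}$ leaves. ∎

For example, branching on fractional variables $v_j^i$ sets at most $N$ of them to one along a path. Thus every auction has a dichotomy tree of size at most $(NM+1)^N$.

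## 4. Polynomial trees

### 4.1. The undercut rule

Price branching cannot fix the variables $v_j^i$ directly. It can settle a supplier by finding an item that the supplier wins, but a naive search for such an item also enumerates the assignments of the items examined on the way. Lemma 1 shows that only undercutting prices need to be examined.

Branching *just above* a price $p$ of an item means using a threshold that separates $p$ from all its higher prices.

**Theorem 1** *Every tie-free auction has a price tree of size at most $(MK+1)^N\le(NM^2+1)^N$.*

PROOF. We describe a recursive procedure. Its input is a CP and a set $D$ of suppliers, each settled in a specified tier by every feasible solution of the CP. The first call has $D=\emptyset$. The procedure stops at any closed CP.

For $m=1,\dots,M$, go through the remaining prices $p<\mu_D^m$ of item $m$ in increasing order, and do the following for each.

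1. Branch just above $p$. In the low child, $p$ is the only remaining price of $m$.
2. Let $j$ be the supplier offering $p$. If $j\notin D$, call the procedure on the low child with $D\cup\{j\}$ and the tier of $p$.
3. Continue in the high child.

Item $m$ cannot be split in the low child, so every feasible solution there settles $j$ in the tier of $p$. This justifies the recursive call. If $j\in D$, then $p<\mu_D^m$ shows that this tier differs from the specified one, and the low child is infeasible.

After the last item, every remaining price of every item $m$ is at least $\mu_D^m$. By Lemma 1, this last CP is closed. The same lemma shows that the input CP is closed if $|D|=N$.

Let $f(d)$ be the largest number of leaves produced when $|D|=d$. Then $f(N)=1$ and $f(d)\le1+MK\,f(d+1)$, which gives the bound. ∎

### 4.2. Step discounts

The undercut rule may branch on an item that is not split. This can be avoided if the number of tiers is bounded.

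**Theorem 2** *Every tie-free auction with at most $R$ tiers per supplier has a cutting price tree of size at most $(MNR)^{NR(R+1)^N}$. This is polynomial in $M$ for fixed $N$ and $R$.*

PROOF. Each CP carries a set of marked items, which its children inherit. Initially the set is empty. At an open CP, proceed as follows.

1. If a marked item is split, branch on it at its LP price.
2. Otherwise let $D$ be the set of all settled suppliers. By Lemma 1, some unsettled supplier supplies part of an item $m$ at a price below $\mu_D^m$. This item is split, and hence unmarked. Branch just above its lowest used price, and mark $m$ in the low child.

Call $D$, together with the tiers of its members, the *profile* of the CP. There are at most $(R+1)^N$ profiles.

Suppose that a path marks $m$ under some profile. From then on, all remaining prices of $m$ are below $\mu_D^m$. Whenever step 2 is applied later on the path, $m$ is not split, so a settled supplier supplies it at a price below $\mu_D^m$. The later profile is therefore different. It follows that a path marks at most $(R+1)^N$ items.

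A cutting branching removes a price in both children, so a path branches on each item at most $K-1$ times. Every low child results from branching on an item that is marked in that child. Apply Lemma 2(a) with $d=M(K-1)$ and $k=K(R+1)^N$, and use $K\le NR$. ∎

### 4.3. Two suppliers

**Theorem 3** *Every tie-free auction with two suppliers has a BoP tree of size $O(M^7)$.*

PROOF. Say that a tier *survives* at a CP if it has a remaining price for every item branched on along the path to that CP. There are at most $2M$ tiers, and each survives in at most one child of a branching. Paths have fewer than $2M^2$ branchings. Hence only $O(M^3)$ CPs have a surviving tier. At those that are open, branch on any split item.

Now consider a first CP on a path at which no tier survives. There are $O(M^3)$ such CPs. For a given supplier and item, the tiers with a remaining price form an interval, possibly empty. For each supplier, these intervals have empty intersection over the items, so two of them already have empty intersection. We obtain a set $J$ of at most four items such that no tier has a remaining price for all of $J$.

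At this CP and at every descendant, if it is open, some item of $J$ is split. Otherwise, all of $J$ is supplied by settled suppliers. One supplier cannot supply all of $J$, so both are settled, contrary to Lemma 1.

We may therefore branch only on $J$ from here on. The leaves correspond to disjoint nonempty sets of price vectors for $J$, so there are at most $(2M)^4$ of them. ∎

This rule may select an item that one supplier supplies at two prices, which BoP1–BoP3 do not do.

None of the rules of this section needs to know OPT. Whenever a rule finds no branching to perform at a feasible CP, the proof of Lemma 1 yields an allocation that costs no more than the LP bound.

## 5. Exponential trees

### 5.1. Thresholds at the LP price

In the following auction, the useful threshold lies between the two cheapest suppliers of an item. The LP price lies between the two most expensive.

**Theorem 4** *For every $\theta\in(0,1)$ and $n\ge1$, there is a tie-free auction with three suppliers and $M=3n+3$ items in which every BoP tree has size at least $2^n$. Each discount function is a single step from $0$ to $\theta$.*

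PROOF. The items are $a$, $b$, a set $X$ of size $n+1$, and a set $Y$ of size $2n$. Let $\varepsilon=1/(n+2)$, and choose $T$ so that $\sigma=T\theta/(1-\theta)>4M$. The *discounted* prices are as follows, where a dash means that the item is not sold.

| Supplier | Discount starts at quantity | $X$ | $Y$ | $a$ | $b$ |
|---|---|---|---|---|---|
| $H$ | $2$ | $T$ | – | – | – |
| $A$ | $k_A=n+1$ | $T+1+\varepsilon$ | $T+1$ | $T+1$ | – |
| $B$ | $k_B=2n+1$ | $T+3$ | $T+3$ | – | $T+3$ |

An undiscounted price exceeds the corresponding discounted price by at least $\sigma$. The auction is tie-free, and $k_A+k_B=M-1$.

*A bound on the cost.* In a feasible LP solution, let $n_H,n_A,n_B$ be the amounts supplied. Let $x$ be the amount of $X$ supplied by $A$, and let $u$ be the total amount bought without discount. The cost is at least
$$MT+n_A+3n_B+\varepsilon x+\sigma u, \tag{5}$$
with equality if $u=0$.

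At least $1-u$ of item $a$ is discounted, so (2) and (4) give $n_A\ge k_A(1-u)$. Likewise $n_B\ge k_B(1-u)$, and hence $n_H\le1+Mu$. With $c_0=MT+k_A+3k_B$, the cost is at least
$$c_0+\varepsilon x+(\sigma-3M)u. \tag{6}$$

An allocation with $u\ge1$ therefore costs more than $c_0+1$. An allocation with $u=0$ has $n_H\le1$, and so $n_H=0$, because a single item earns no discount. Then $n_A+n_B=k_A+k_B+1$, and (5) gives a cost of at least $c_0+1$. Thus $\mathrm{OPT}\ge c_0+1$.

*Ranks.* A CP has rank $r$ if there are disjoint sets $Z_A,Z_B\subseteq X\cup Y$ with $|Z_A|+|Z_B|=r$ such that:

- items of $Z_A$ keep the discounted price of $A$ and have no remaining price of $T+3$ or more;
- items of $Z_B$ keep the discounted price of $B$;
- all other items, called *fresh*, keep all their discounted prices.

The root has rank $0$. Consider a CP of rank $r<n$. Let $\ell=|Z_A\cap X|$, let $\ell'$ of these items keep the price $T$, and put $h=\min\{1,\ell'/2\}$.

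Choose two items of $X$, taking as many as possible from these $\ell'$ items and the rest from the fresh ones. Buy half of each from $H$, with $v_H^2=1/2$. From $A$ buy $a$, the rest of $Z_A$, and an amount $n-|Z_A|+h\le n$ of the fresh items of $Y$. Buy everything else from $B$. With $v_A^{k_A}=v_B^{k_B}=1$, this solution is feasible and costs
$$c_0+\varepsilon(\ell-h)<c_0+1. \tag{7}$$
Hence the CP is open.

*The optimal LP solutions.* By (2) and (4), $H$ supplies at most $n_H/2$ of any one item at its discounted price. It therefore supplies at most $hn_H\le h+Mu$ of $Z_A\cap X$, and $A$ supplies the rest of this set. Let $x'$ be the amount of fresh items of $X$ supplied by $A$. Then $x\ge\ell-h-Mu+x'$, and by (6) the cost is at least
$$c_0+\varepsilon(\ell-h)+\varepsilon x'+(\sigma-4M)u .$$
Comparison with (7) shows that every optimal solution has $u=x'=0$, and so $n_H\le1$. A fresh item of $X$ thus receives at most one half from $H$ and the rest from $B$. Its LP price is at least $T+3/2>T+1+\varepsilon$.

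*Branching.* The items $a$ and $b$ are not split. If a fresh item of $X\cup Y$ is split, its LP price lies strictly between the discounted prices of $A$ and $B$. Both children then have rank $r+1$: add the item to $Z_A$ in the low child and to $Z_B$ in the high child. If the branching item is already in $Z_A\cup Z_B$, the child that keeps its required price has rank $r$. Lemma 2(b) completes the proof. ∎

By Theorem 2, these auctions have cutting price trees of polynomial size. The exponential growth is therefore caused by the position of the threshold.

### 5.2. Thresholds that cut off the LP solution

We now show that Theorem 2 needs its bound on the number of tiers. The construction has many fractional solutions that beat the optimum, and the relaxation meets them in a fixed order. No threshold between currently used prices can divide the distant ones between the two children.

**Theorem 5** *For every $n\ge1$, there is a tie-free auction with five suppliers and $M=4n(n+2)+3$ items in which every cutting price tree has size at least $2^n$. Its data have bit length polynomial in $n$.*

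PROOF. Put
$$L=n+1,\qquad \lambda=6n+1,\qquad \omega=(M+6)!,\qquad \rho=\omega^{2n+2},\qquad \varepsilon_k=\omega^{k-2n-1}\quad(0\le k\le2n).$$

*Items.* For $l=1,\dots,2n$, *layer* $l$ consists of two sets $X_l,F_l$ of size $L$ and two items $y_l,g_l$. There are three further items $b,b',c$. Define
$$U_k=\bigcup_{l\le k}(X_l\cup\{y_l\}),\qquad S_k=\{c\}\cup\bigcup_{l>k}(F_l\cup\{g_l\}).$$

Each item has a reference price $\pi$. It is $\rho^l$ on $X_l\cup\{y_l\}$, it is $1$ on $F_l\cup\{g_l\}$, and it is $\omega$ on $c$. The values for $b$ and $b'$ are given below. The *excess* of an offer is its price minus the reference price. The excess of a bundle bought from one supplier is the sum of the excesses of its offers. Subtracting the total reference price from the objective, we may minimize excess.

*Suppliers.* The tiers of suppliers $A$ and $C$ are called *stages* and are numbered $k=0,\dots,2n$.

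- **$A$** sells $U_{2n}$. Stage $k$ consists of the quantities $i$ with $k(L+1)-n<i\le(k+1)(L+1)-n$. At this stage an item of layer $l$ has price $\rho^l(1+\varepsilon_k\rho^{-k})$, which decreases with $k$. Its excess is at least $\omega$ if $l>k$, equals $\varepsilon_k$ if $l=k$, and lies in $(0,\varepsilon_0)$ if $l<k$.
- **$H$** sells all the sets $X_l$. At quantities of at least $L$, the excess in layer $l$ is $\varepsilon_{l-1}$. At smaller quantities its prices are tripled.
- **$B$** sells $b$ and all the sets $X_l,F_l$, and has *quota* $q=2nL-1$. The reference price of $b$ is $2\lambda q$. At quantities above $q$, the price of $b$ is $\lambda q$ and every other item has excess $\lambda$. At other quantities its prices are tripled.
- **$B'$** sells $b'$ and all the items $y_l,g_l$. It is defined like $B$, with quota $2n$.
- **$C$** sells $S_0$. Its cost $Q$ is $\omega+1$ for $c$ and $1+3(2n+1-l)$ in layer $l$. Stage $k$ consists of the quantities $i$ with $|S_k|\le i\le|S_k|+L$. At this stage the costs are multiplied by $d_k=(\pi(S_k)+\varepsilon_k)/Q(S_k)$.

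We check the last bid. We have $0<1-d_k\le(M^2+1)/\omega<1/M$. Passing from $S_k$ to $S_{k-1}$ adds less than $L+1$ to the numerator of $d_k$ and at least $4(L+1)$ to its denominator. Hence $d_{k-1}<d_k$. So the discount of $C$ grows with the quantity, and its prices increase with the stage.

An item of layer $l$ has excess strictly between $3(2n+1-l)-1$ and $3(2n+1-l)$ at $C$, and this is less than $\lambda$. At stage $k$, the bundle $S_k$ has excess $\varepsilon_k$, so $c$ has excess less than $1$. Each item of $S_0\setminus S_k$ has excess greater than $2$, and exceeds the excess of each item of $S_k$ by more than $1$. Hence every other bundle of stage $k$ has excess greater than $1$.

The listed excesses also show that the auction is tie-free.

All bundles have nonnegative excess. Call a nonempty bundle *cheap* if its excess is less than $1$. Cheap bundles have the following forms.

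- For $A$ at stage $k$: a subset of $U_k$. By its size it meets layer $k$, so its excess is at least $\varepsilon_k$.
- For $H$: a set of at least $L$ items.
- For $B$ or $B'$: the item $b$ or $b'$, with exactly the quota of other items.
- For $C$: one of the sets $S_k$.

*Every allocation has excess at least $1$.* Suppose that an allocation uses only cheap bundles. It must use $B$, $B'$ and $C$, which are the only sellers of $b$, $b'$ and $c$. Let $C$ supply $S_k$. Counting the items $y_l,g_l$ shows that $A$ supplies exactly $k$ of the $y_l$. So the stage of $A$ is at least $k$, where the empty bundle counts as stage $0$.

Counting all items shows that $A$ and $H$ together supply $k(L+1)+1$ items. This is too few for stage $k+1$, so $A$ is at stage $k$. It supplies more than $k(L+1)-n$ items and at most $|U_k|=k(L+1)$. Then $H$ supplies between $1$ and $n$ items, and its bundle is not cheap, a contradiction.

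*Ranks.* Put $t=2r$. A CP has rank $r$ if there are disjoint sets $Z_A,Z_B\subseteq\bigcup_{l<t}X_l$ with $|Z_A|+|Z_B|=r$ such that:

1. the items of $Z_A$, and $y_1,\dots,y_t$, keep the prices of $A$ at all stages $k\ge t$;
2. the items of $Z_B$ and of every $F_l\cup\{g_l\}$ keep the discounted price of $B$ or $B'$, whichever sells them;
3. the items of $S_t$ keep the prices of $C$ at all stages $k\ge t$;
4. all items not mentioned above keep all their prices.

The root has rank $0$. At a CP of rank $r<n$, buy $U_t\setminus Z_B$ from $A$, $S_t$ from $C$, and $\{b',g_1,\dots,g_t,y_{t+1},\dots,y_{2n}\}$ from $B'$. Buy $X_{t+1}$ from $H$ with weight $(|Z_B|+1)/L$. What remains is $b$ and a total amount $2nL-1$ of other items, which we buy from $B$ with $v_B^{2nL}=1$. This solution is feasible and has excess at most $M\varepsilon_t<1$. So the CP is open.

*The optimal LP solutions.* If $v_j^i>0$, the vector $(w_j^{im}/v_j^i)_m$ lies in the unit cube and has sum $i$. It is therefore a convex combination of $i$-element subsets of its support. Thus the relaxation is equivalent to an LP with one variable for each remaining bundle and with constraints (1) and (3).

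That LP has a 0–1 matrix with $M+5$ rows. By Cramer's rule, each positive coordinate of a vertex is at least $1/(M+5)!$. A bundle of excess at least $\varepsilon_{t+1}=\omega\varepsilon_t$ would contribute more than $M\varepsilon_t$ at a vertex. Hence no optimal vertex uses such a bundle, and neither does any optimal solution.

Consequently, an optimal solution uses only cheap bundles. It uses $A$ and $C$ only at stages up to $t$, and $H$ only in layers up to $t+1$.

*Branching.* In a cutting branching, the low child keeps every remaining price that is at most the lowest used price. The high child keeps every remaining price that is at least the highest used price. There are four cases for the branching item.

- *It is in $Z_A$ or among $y_1,\dots,y_t$.* The prices required by condition 1 are at most all its used prices. For $Z_A$ this holds because its layers are below $t$, so the required excesses are below $\varepsilon_0$. The low child has rank $r$.
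- *It is in $S_t$.* Supplier $C$ has total weight one on $S_0,\dots,S_t$, all of which contain the item. So only prices of $C$ at stages up to $t$ are used. The high child has rank $r$.
- *It is any other item in condition 2.* Its required price is at least all its used prices. The high child has rank $r$.
- *It falls under condition 4.* Being split, it belongs to some $X_l$ with $l\le t+1$. The prices of $A$ at stages $k\ge t+2$ are below all its used prices, and the discounted price of $B$ is at least all of them. Add the item to $Z_A$ in the low child and to $Z_B$ in the high child. Raising $t$ by two only weakens the requirements on the other items, so both children have rank $r+1$.

Lemma 2(b) completes the proof. ∎

By Theorem 1, the same auctions have price trees of polynomial size.

## 6. Comparison with variable dichotomy

We now let the number of suppliers grow. Fix any discount function with $\theta^1<\theta^2$, for example a linear one. In this section all suppliers use this function, and each sells exactly two items. We view a bid as an edge on the items.

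An item bought alone costs $1+\gamma$ times its *pair price*, where $1+\gamma=(1-\theta^1)/(1-\theta^2)$. Each item will have a reference price of $1$ or $2$. Let $c_0$ be the sum of the reference prices, and choose $0<\eta<\gamma/(M(1+\gamma))$.

For a bid $e$, put $x_e=v_e^2$. By (2) and (4), both of its pair offers have value $x_e$. Thus $x$ is a fractional matching. Let $c_e$ be the total price of the pair and $s_m$ the lowest price of $m$ when bought alone. An LP solution costs at least
$$\varphi(x)=\sum_e c_ex_e+\sum_m s_m\Big(1-\sum_{e\ni m}x_e\Big),$$
with equality if $x$ is perfect. Every integral matching satisfies $\varphi(x)\ge\mathrm{OPT}$, since it can be completed to an allocation by buying each uncovered item from its cheapest supplier.

### 6.1. Variable dichotomy can be better

**Theorem 6** *For every $n\ge1$, there is a tie-free auction of this form, with $M=4n+1$ and $N=3n(2n+1)$, that has a dichotomy tree of size at most $N/3+1$, while every price tree has size at least $2^n$.*

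PROOF. Take a set $U$ of $2n+1$ items with reference price $1$, and sets $V^-,V^+$ of $n$ items each with reference price $2$. There is an *inner* bid for each pair within $U$, and a *cross* bid for each pair between $U$ and $V^-\cup V^+$.

The pair prices of each item are distinct and exceed its reference price by between $0$ and $\eta$. For an item of $U$, its prices in bids with $V^-$ are the lowest, those in inner bids come next, and those in bids with $V^+$ are the highest.

Since $M$ is odd, some item is bought alone in every allocation. There is an allocation in which only one item, from $U$, is bought alone. Hence $c_0+\gamma\le\mathrm{OPT}<c_0+2\gamma$. Every fractional perfect matching costs at most $c_0+M\eta<\mathrm{OPT}$.

If an inner bid has $x_e=1$, at least one unit of $V^-\cup V^+$ is bought alone, and the cost is at least $c_0+2\gamma$. If all inner bids have $x_e=0$, then $x$ is a fractional matching of a bipartite graph. It is a convex combination of matchings, so the cost is at least OPT. At an open CP we can therefore branch on a fractional inner bid, and the child with $x_e=1$ is closed. There are $N/3$ inner bids, which proves the first claim.

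For the second claim, give a CP rank $r$ if there is a matching of $r$ cross bids with the following property: the CP keeps the pair offers of these bids and of all bids between uncovered items. Call these offers *protected*.

Let $r<n$. Both $V^-$ and $V^+$ have uncovered items. Put weight $1/2$ on a triangle formed by two uncovered items of $U$ and one uncovered item of $V^-$, and match the other uncovered items by cross bids. Together with the given matching, this is a fractional perfect matching. So the CP is open.

Consider any price branching. If all protected offers of its item fall on one side, that child has rank $r$. Otherwise the item is uncovered, and its cheapest and dearest protected offers fall on opposite sides. Both belong to cross bids. Adding the respective bid to the matching gives each child rank $r+1$. Apply Lemma 2(b). ∎

### 6.2. Branch-on-price can be better

We use Balinski's theorem [1]: the support of a vertex of the fractional matching polytope is a vertex-disjoint union of edges with value $1$ and odd cycles with value $1/2$.

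**Theorem 7** *For every $n\ge1$, there is a tie-free auction of this form, with $M=6n-1$ and $N=10n-3$, that has a BoP tree of size at most $M$, while every dichotomy tree has size at least $2^n$.*

PROOF. Take an item $z$ and $n$ disjoint complete graphs on four items, called *blocks*. Join $z$ to one item $u_k$ of block $k$. For each $k<n$, add a triangle on $z$ and two new items $a_k,b_k$. The reference price is $1$ for $z$ and $2$ for all other items.

The total price of each bid equals the sum of its two reference prices, except that bid $zu_k$ costs $k\eta/(2n)$ more. Divide these totals so that the pair prices of each item are distinct and within $\eta$ of its reference price. Do this so that the prices of $z$ exceed $1$ and increase in the order
$$zu_1,\ za_1,\ zb_1,\ zu_2,\ za_2,\ zb_2,\ \dots,\ zu_n .$$

The surplus of $s_m$ over the reference price is smallest for $m=z$, where it exceeds $\gamma$. All other items can be matched at their reference prices, so $\mathrm{OPT}=c_0+s_z-1$. By Balinski's theorem, an imperfect vertex leaves some item wholly uncovered, and so has $\varphi\ge\mathrm{OPT}$. A perfect vertex costs at most $c_0+\eta/2<\mathrm{OPT}$.

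Price branchings, and fixings of the variables $x_e$, restrict $x$ to a face of the fractional matching polytope. The perfect points of this face remain feasible. The CP is therefore open exactly when the face contains a perfect point. In that case, every optimal solution is a convex combination of optimal perfect vertices. The edges $zu_k$ are bridges, so they are integral at each vertex. Their surcharges are positive and distinct, so they are integral in every optimal solution.

*The BoP tree.* Branch on $z$ as long as the CP is open and $z$ is split. This ends with at most $3n-2$ CPs, since they keep disjoint nonempty sets of pair prices of $z$. Consider an open one.

Every perfect solution has $x_{za_l}=x_{zb_l}$ for all $l$. As $z$ is not split, the optimal solution has $x_{zu_k}=1$ for some $k$. No triangle $za_lb_l$ remains in full, since it would give the smaller cost $c_0$. By the order of the prices, $zu_k$ is then the only remaining edge from $z$ to a block.

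Every perfect solution must therefore use $zu_k$ fully, and put weight $1/2$ on the triangle formed by the rest of block $k$. Branch on an item of this triangle. Each child loses an edge of the triangle and is closed. The size is at most $2(3n-2)\le M$.

*Dichotomy trees.* Give a CP rank $r$ if perfect matchings can be chosen in $r$ blocks so that the following holds. Every fixing concerns some $x_e$ within these blocks or within a triangle $za_lb_l$. Moreover, it agrees with the matching formed by the chosen block matchings and all edges $a_lb_l$.

If $r<n$, match $z$ to one of the other blocks and use the remaining triangle of that block. This extends to a feasible perfect solution, so the CP is open.

An optimal solution is perfect, so branching on a fractional variable amounts to fixing some $x_e$, where $e$ is not one of the edges $zu_k$. If $e$ lies in a chosen block or in a triangle $za_lb_l$, one child has rank $r$. Otherwise $e$ lies in another block. That block has a perfect matching containing $e$ and one avoiding $e$, so both children have rank $r+1$. Apply Lemma 2(b). ∎

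## 7. Conclusions

For tie-free discount auctions with a fixed number of suppliers, item prices alone suffice to guide a polynomial search. The LP price is an adequate threshold for two suppliers, but can give exponential trees for three. Thresholds placed at undercutting prices restore polynomial size. For general discounts and five suppliers, polynomial size can require branchings that leave the current LP solution feasible. With many suppliers, neither BoP nor variable dichotomy dominates the other.

These are worst-case results, and they do not conflict with the good behavior of BoP on the random instances of [11]. We have not optimized the degrees of the polynomials. One case in Table 1 remains open: whether three or four suppliers with arbitrary discounts always admit cutting price trees of polynomial size.

## References

[1] M. L. Balinski. Integer programming: methods, uses, computation. *Management Science* 12 (1965), 253–313.

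[2] A. Basu, M. Conforti, M. Di Summa and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II. arXiv:2011.05474.

[3] E. M. L. Beale and J. A. Tomlin. Special facilities in a general mathematical programming system for non-convex problems using ordered sets of variables. *Proceedings of the Fifth International Conference on Operational Research*, 1970, 447–454.

[4] S. Dash, O. Günlük and R. Hildebrand. Binary extended formulations. arXiv:1801.01208.

[5] S. S. Dey, Y. Dubey and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

[6] S. S. Dey, Y. Dubey, M. Molinaro and P. Shah. A theoretical and computational analysis of full strong-branching. arXiv:2110.10754.

[7] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

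[8] J. Hwang and D. G. Mitchell. 2-way vs. d-way branching for CSP. *Proceedings of CP 2005*, LNCS 3709.

[9] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6 (1974), 105–109.

[10] S. Kameshwaran, L. Benyoucef and X. Xie. Discount auctions for procuring heterogeneous items. *Proceedings of ICEC 2005*.

[11] S. Kameshwaran, L. Benyoucef and X. Xie. Branch-and-cut algorithms for winner determination in discount auctions. *Algorithmic Operations Research* 2(2), 2007.

[12] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. *Proceedings of SODA 2000*, 128–136.
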